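# Learning Three-View Mixtures with Any Number of Incoherent Components from Weak Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Bilmes and Guestrin learn multi-view mixtures by combining moments with real data points, under the assumption that every component mean is itself a data point. We show that weak correlation between data points and their means is enough to remove all rank conditions, provided the means are incoherent.

Suppose that in each of three conditionally independent views, the means have pairwise cosines at most $\mu$ in absolute value, and $\mathbb E\|x\|\le R\|\mathbb Ex\|$ within each component. The component laws are otherwise arbitrary. We prove that this class is identifiable, for any number $k$ of components, if $\mu R^2\le2^{-11}$. It is not identifiable in large dimension if $\mu R^2\ge4$ and $R\ge2$.

We also give an algorithm that recovers every mean and weight to accuracy $\epsilon$ in time $\mathrm{poly}(k,p,R,1/\epsilon)$, where $p$ is the dimension. It requires observations of norm at most $R$, means of norm at least one, weights within a factor $R$ of each other, and $\mu\le R^{-C}$ for an absolute constant $C$. For fixed $R$, both positive results allow $k$ to be exponential in $p$.

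## 1 Introduction

Mixtures with three conditionally independent views are the basic setting in which the method of moments replaces EM by a global solution [2]. Its guarantees limit the number $k$ of components in terms of the dimension $p$. Spectral methods need $k\le p$, and Kruskal's theorem [3] and its robust version [4] reach $k\le3p/2-1$. For random means, polynomial-time tensor decomposition reaches $p^{3/2}$ up to logarithmic factors [8]. Low-degree algorithms stop there [9], and a recent method passes this point by a polynomial factor only in super-polynomial time [10]. Once $k>(p+1)^3$, the multilinear moments of the three views do not even determine the weights of known means.

One can go further by adding views [7], or by assuming that the component laws are linearly independent [5, 6]. Another route uses the data points themselves. Zhou, Bilmes and Guestrin [1] assume that $k<p$ and that the means occur among the data as "anchors", which they select through a conical hull problem. Anandkumar, Ge and Janzamin [11] start tensor power iteration at data points. Their result is the closest to ours. It needs $k=o(p^{3/2})$, random means and noise independent of the means, although in that range it tolerates more noise than we do.

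In this paper, we ask how much anchors can achieve if they are only weakly correlated with their means. We assume that the cosine between a data point and its mean is at least $1/R$ on average, and that distinct means have absolute cosine at most $\mu$. The noise may vary between components and may depend on all the means. The components may overlap too much to be clustered, and their laws may be linearly dependent. We prove that the threshold for identifiability within this class is $\mu R^2=\Theta(1)$, with no bound on $k$ (Theorems 1 and 2).

The second contribution is a polynomial-time algorithm for bounded observations, comparable weights and $\mu\le R^{-C}$ (Theorem 3). A convex program turns one data point into a test that responds to few components. The resulting sub-problem has dimension $R^{O(1)}$, whatever $k$ is, and a random direction isolates one component in it. Some means are hidden in the noise of many other components, so we subtract the entire laws of the components already found and repeat. To our knowledge, this is the first polynomial-time guarantee for three views and exponentially many overlapping components that assumes neither a noise model nor linearly independent laws.

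Several ingredients have precedents. Thresholding against an incoherent dictionary is standard in sparse coding [13], as are random contractions [2] and residual updates [12] in tensor decomposition. The cleaning step resembles the Hahn–Banach decompositions of [14].

In the following, §2 introduces the assumption and determines the identifiability threshold. §3 shows how to subtract known components, and §4 presents the algorithm.

## 2 Weak Separability Assumption and Identifiability

A three-view mixture is a law
$$\sum_{h=1}^k\pi_h\,P_{1h}\otimes P_{2h}\otimes P_{3h}$$
of $(x_1,x_2,x_3)\in(\mathbb R^p)^3$, with all $\pi_h>0$. Let $O_v^h\neq0$ be the mean of $P_{vh}$, and put $o_v^h=O_v^h/\|O_v^h\|$. We write $P(f)=\int f\,dP$ and $\psi_a(z)=\operatorname{sign}(z)(|z|-a)_+$. Note that $|\psi_a(z)-z|\le a$.

**Definition 1 (Weak separability assumption).** The mixture is $(\mu,R)$-*weakly separable* if, for all $v$, $h$ and $i\ne h$,
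$$P_{vh}(\|x\|)\le R\|O_v^h\|,\qquad |\langle o_v^h,o_v^i\rangle|\le\mu .$$

We take $\mu>0$ and call it the coherence. Random unit vectors meet the second condition for $k$ as large as $e^{\Omega(\mu^2p)}$.

**Example (overlapping components).** Let each view be $e_h+\sum_{i\ne h}\pm e_i\in\mathbb R^n$, with independent uniform signs. Then $R=\sqrt n$ and the means are orthogonal. Even given all three views, the posterior is uniform on about $n/8$ labels.

**Example (dependent laws).** Take two regular simplices of unit vectors, $a_1,\dots,a_n$ and $b_1,\dots,b_n$, centered at zero in orthogonal subspaces. Let $I,J$ be uniform indices. The $2n$ laws of $a_i+b_J$ and $a_I+b_j$ have $R=\sqrt2$ and $\mu=1/(n-1)$, and the first $n$ have the same sum as the last $n$. With many orthogonal copies, Kruskal's condition fails even for the laws themselves.

The basic geometric fact is that one point correlates with few means.

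**Lemma 1 (Few large correlations).** Let the unit vectors $o^h$ have coherence at most $\mu$, and let $\tau\ge\sqrt{2\mu}$. For every $x$, the set $S=\{h:|\langle o^h,x\rangle|>\tau\|x\|\}$ satisfies
$$|S|\le2/\tau^2,\qquad \sum_{h\in S}|\langle o^h,x\rangle|\le2\|x\|/\tau .$$

*Proof.* With suitable signs,
$$\tau|S|\,\|x\|\le\sum_{h\in S}|\langle o^h,x\rangle|\le\|x\|\Big\|\sum_{h\in S}\pm o^h\Big\|\le\|x\|\sqrt{|S|+\mu|S|^2}.$$
This gives $|S|\le2/\tau^2$. Hence $\mu|S|\le1$, and the second bound follows. ∎

### 2.1 Identifiability

**Theorem 1 (Identifiability).** Let $\mu R^2\le2^{-11}$. If two $(\mu,R)$-weakly separable mixtures have the same law, then they have the same number of components and, up to relabeling, the same weights and component laws.

The proof expands each model linearly in the other. It then shows that the coefficients outside a matching satisfy a strict contraction, so they vanish.

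*Proof.* Primes refer to the second model. Put $Q_{vh}=P_{vh}/\|O_v^h\|$ and $\lambda_h=\pi_h\prod_v\|O_v^h\|$, so that the law is $\sum_h\lambda_h\bigotimes_vQ_{vh}$. Let
$$\sigma=R\sqrt{2\mu}\le1/32,\qquad \phi_{vh}(x)=\psi_{\sqrt{2\mu}\|x\|}(\langle o_v^h,x\rangle).$$
Let $Q$ be any of the normalized measures of either model in view $v$, and let $o=\int x\,dQ$. Since $Q(\|x\|)\le R$, the definition of $\psi$ and Lemma 1 give
$$|Q(\phi_{vh})-\langle o_v^h,o\rangle|\le\sigma,\qquad \mu\sum_h|Q(\phi_{vh})|\le\sigma. \tag{1}$$

*Linear expansions.* Let $(v,s,t)$ be one of $(1,2,3)$, $(2,1,3)$, $(3,1,2)$. Define
$$W_{ih}=Q_{si}(\phi_{sh}),\quad N_{ih}=W_{ih}\langle o_t^h,o_t^i\rangle,\quad Z_{jh}=Q'_{sj}(\phi_{sh})\langle o_t^h,o_t'^j\rangle .$$
By (1), each row of $N-I$ has $\ell_1$ norm at most $2\sigma$. Thus $\|yN^{-1}\|_1\le\|y\|_1/(1-2\sigma)$ for every row vector $y$.

Integrating $\phi_{sh}(x_s)\langle o_t^h,x_t\rangle$ out of both models gives $\sum_i\lambda_iN_{ih}Q_{vi}=\sum_j\lambda'_jZ_{jh}Q'_{vj}$. Therefore
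$$\lambda_hQ_{vh}=\sum_jF^v_{jh}Q'_{vj},\qquad F^v_{jh}=\lambda'_j(ZN^{-1})_{jh}. \tag{2}$$
Exchanging the models gives coefficients $F'^v_{jh}$ with $\lambda'_jQ'_{vj}=\sum_hF'^v_{jh}Q_{vh}$.

*The matching.* Call $j$ and $h$ partners if $|\langle o_1^h,o_1'^j\rangle|>3/4$. An index has at most one partner, since two would imply $3/2<\sqrt{2+2\mu}$. Let $|y|_j$ be the $\ell_1$ norm of $y$ with the coordinate of $j$'s partner, if any, omitted. Let $e(F)$ be the sum of $|F_{jh}|$ over all pairs that are not partners.

*The contraction.* Fix $j$. Write $Q'_{sj}=\sum_i\beta_iQ_{si}$ and $Q'_{tj}=\sum_i\gamma_iQ_{ti}$, where $\beta_i=F'^s_{ji}/\lambda'_j$ and $\gamma_i=F'^t_{ji}/\lambda'_j$. Put $w_h=Q'_{sj}(\phi_{sh})$. Taking means gives $o_t'^j=\sum_i\gamma_io_t^i$, so the $j$th row of $Z$ is
$$Z_j=\sum_i\gamma_iz^{(i)},\qquad z^{(i)}_h=w_h\langle o_t^h,o_t^i\rangle .$$
If $i$ is not the partner of $j$, then (1) gives $\|z^{(i)}\|_1\le c_s+2\sigma$, where $c_1=3/4$ and $c_2=1$.

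Suppose $j$ has a partner $m$. Since $N_mN^{-1}=e_m$, we may replace $z^{(m)}$ by $y=z^{(m)}-(w_m/W_{mm})N_m$ without changing $|Z_jN^{-1}|_j$. We have $y_m=0$, and hence
$$\|y\|_1\le\mu\,\|w-(w_m/W_{mm})W_m\|_1\le\min\{3\sigma,\ 2\sigma|\beta|_j\}.$$
The first bound in the minimum follows from (1). For the second, substitute $w=\sum_i\beta_iW_i$. The term $i=m$ cancels, and the other terms have $|W_{im}|\le\mu+\sigma\le W_{mm}$.

Pairing $o_t'^j$ with $o_t^m$ shows that $|\gamma_m|\le1+\mu|\gamma|_j$. So $|\gamma_m|\|y\|_1\le2\sigma|\beta|_j+\sigma|\gamma|_j$. Whether or not $j$ has a partner, we obtain
$$(1-2\sigma)|Z_jN^{-1}|_j\le(c_s+3\sigma)|\gamma|_j+2\sigma|\beta|_j .$$
Multiplying by $\lambda'_j$ and summing over $j$ yields
$$(1-2\sigma)\,e(F^v)\le(c_s+3\sigma)\,e(F'^t)+2\sigma\,e(F'^s).$$
The same holds with the models exchanged.

Let $X$ be the largest of $e(F^2),e(F^3),e(F'^2),e(F'^3)$, and let $Y=\max\{e(F^1),e(F'^1)\}$. Then
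$$(1/4-5\sigma)X\le2\sigma Y,\qquad(1-2\sigma)Y\le(1+5\sigma)X .$$
Thus $X\le\frac23Y$ and $Y\le\frac{37}{30}X$, which forces $X=Y=0$.

By (2) and its counterpart, every index now has a partner, and partners have proportional measures in all three views. Their probability laws are therefore equal. After relabeling, $Z=N$, and (2) gives $\lambda=\lambda'$. ∎

### 2.2 Sharpness of the Threshold

**Theorem 2 (Non-identifiability).** Let $R\ge2$ and $\mu R^2\ge4$, and put $r=\lfloor R^2\rfloor$. In dimension $O(R^4)$ there are two $(\mu,R)$-weakly separable mixtures with the same law, such that every mean of one has cosine at most $3/r$ with every mean of the other. Both have uniform weights, unit means and observations of norm $\sqrt r$.

*Proof.* We use the polynomial vectors of [15]. Take a prime $q\in[r,2r]$ and a set $T\subseteq\mathbb F_q$ of size $r$. For a polynomial $a$ over $\mathbb F_q$, let $P_a$ be the law of $\sqrt r\,e_{(z,a(z))}\in\mathbb R^{T\times\mathbb F_q}$, with $z$ uniform in $T$. Its mean is a unit vector. The inner product of two such means is the fraction of $T$ on which the polynomials agree.

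The first mixture averages $P_a^{\otimes3}$ over all $a$ of degree at most two. The second averages $P_{a+z^3}^{\otimes3}$ over the same $a$. Each has coherence at most $2/r\le\mu$, and cosines between the two models are at most $3/r$. In both, the values of the random polynomial at any three distinct points are independent and uniform. An observation involves at most three points, so the laws agree. ∎

## 3 Residual Problem for Multi-view Mixture Model

In §3 and §4 we assume that $k$ and $R\ge2$ are known, and that
$$\|x_v\|\le R\ \text{ a.s.},\qquad\|O_v^h\|\ge1,\qquad\max_h\pi_h\le R\min_h\pi_h. \tag{3}$$

We write $X\lesssim Y$ for $X\le R^cY$ with an absolute constant $c$. Let $\theta=R^{-C_0}$. None of the finitely many constants $c$ below depends on $C_0$, so we choose $C_0$ large enough that each $R^c$ is at most $\theta^{-1/10}$. For a target accuracy $\epsilon\in(0,1]$, set
$$\eta=\theta^{37},\qquad\zeta=\theta^{50},\qquad\mu=\theta^{100},\qquad\epsilon_0=\epsilon\mu/k .$$
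We assume that the coherence is at most this $\mu$.

From now on $\lambda_h=k\pi_h\in[1/R,R]$, and $\mathcal D=\sum_h\lambda_h\bigotimes_vP_{vh}$. For a function $G$ of two views, $\mathcal D[G]$ is the signed measure on the remaining view obtained by integrating $G$ out.

All integrals and minimizers are computed to within $\epsilon_1=(\epsilon_0/k)^{c'}$ in norm, for a large absolute constant $c'$. The proof of Theorem 3 shows how to do this from samples.

### 3.1 Estimates with Certified Errors

Let $H\subseteq[k]$ be the set of components found so far, and let $U=[k]\setminus H$. For each $h\in H$, the algorithm stores:

- unit vectors $d_{vh}$ within $\eta$ of $\pm o_v^h$, which define tests $f_{vh}(x)=\psi_\theta(\langle d_{vh},x\rangle)$;
- functions $G_{vh}$ of the two views other than $v$, which define estimates $\hat P_{vh}=\mathcal D[G_{vh}]$;
- a weight estimate $\hat\lambda_h$ and an error bound $\rho_h$.

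Put $\rho_i=1$ for $i\in U$. Incoherence and Lemma 1 give
$$|P_{vh}(f_{vh})|\ge\tfrac12,\qquad|P_{vi}(f_{vh})|\lesssim\theta\ \ (i\ne h),\qquad\sum_h|f_{vh}(x)|\lesssim\theta^{-2}\ \ (\|x\|\le R). \tag{4}$$

By conditional independence, $\hat P_{vh}=\sum_i\alpha^v_{hi}P_{vi}$, where $\alpha^v_{hi}=\lambda_i\mathbb E[G_{vh}\mid i]$. For the analysis, define
$$\delta_{hi}=\sum_v|\alpha^v_{hi}-\mathbb 1_{h=i}|+\mathbb 1_{h=i}|\hat\lambda_h-\lambda_h|\qquad(h\in H),$$
with $\delta_{hi}=0$ for $h\in U$. Also define
$$D_i=\sum_l(\delta_{il}+\delta_{li}),\qquad\kappa_h=\sum_{v,i}\rho_iP_{vi}(|f_{vh}|).$$

**Definition 2 (Valid state).** A state is *valid* if $D_i\le\min\{\rho_i,\theta^{30}\}$ for all $i$, and
$$\rho_h\le\theta^{30},\qquad\theta^{99}\kappa_h+\epsilon_0\le\tfrac34\rho_h\qquad(h\in H). \tag{5}$$

The state with $H=\emptyset$ is valid.

Subtracting the estimates leaves a signed measure, whereas the convex program of §4 needs a positive one. We restore positivity by adding back each estimate in proportion to its error bound:
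$$\nu_v=\mathcal D_v+\sum_{l\in H}(\rho_l/\zeta-\hat\lambda_l)\hat P_{vl},\qquad K_h=\sum_v\nu_v(|f_{vh}|).$$
Here $\mathcal D_v$ is the marginal of $\mathcal D$ in view $v$. Unlike $\kappa_h$, the quantity $K_h$ can be estimated directly.

**Lemma 2 (Positivity).** In a valid state, $\nu_v=\sum_ir_{vi}P_{vi}$, where $r_{vi}$ is within a factor two of $\lambda_i$ for $i\in U$, and of $\rho_i/\zeta$ for $i\in H$. In particular, $\nu_v\ge0$ and $\kappa_h\le2RK_h$.

*Proof.* Expand each $\hat P_{vl}$. Since $\rho_l/\zeta\le\theta^{-20}$, the coefficient $r_{vi}$ differs from the stated value by $\lesssim\theta^{-20}D_i$. This is $\lesssim\theta^{10}$ on $U$, and $\lesssim\theta^{30}\rho_i/\zeta$ on $H$. ∎

The error of component $l$ is $\lambda_l\bigotimes_vP_{vl}-\hat\lambda_l\bigotimes_v\hat P_{vl}$, with the second term omitted for $l\in U$. Its coefficient on $P_{1i}\otimes P_{2j}\otimes P_{3m}$ is
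$$E_l(i,j,m)=\lambda_l\mathbb 1_{i=j=m=l}-\hat\lambda_l\alpha^1_{li}\alpha^2_{lj}\alpha^3_{lm}.$$
For $l\in H$, the sum $\sum_{j,m}|E_l(i,j,m)|$ is $\lesssim\delta_{li}$ if $l\ne i$, and $\lesssim D_i$ if $l=i$. Hence
$$\sum_{l\in H}\sum_{j,m}|E_l(i,j,m)|\lesssim D_i,\qquad\sum_{l\in[k]}\sum_{j,m}|E_l(i,j,m)|\lesssim\rho_i. \tag{6}$$
The same bounds hold when the second or third index is fixed instead.

### 3.2 Refinement

A *plain* refinement step has $H^+=H$. An *inserting* step has $H^+=H\cup\{n\}$. It is supplied with directions $d_{vn}$ within $\eta$ of $\pm o_v^n$, for some $n\in U$ with $K_n\le\theta^{-5}$.

Let $b_{vh}=\int x\,d\hat P_{vh}$ for $h\in H$, and let $b_{vn}=d_{vn}$. For $h\in H^+$ and each cyclic order $(v,s,t)$ of the views, compute
$$g_{vh}=f_{sh}(x_s)\langle b_{th},x_t\rangle,\qquad c^v_{lh}=\hat\lambda_l(\hat P_{sl}\otimes\hat P_{tl})(g_{vh}),$$
$$q_{vh}=\mathcal D[g_{vh}]-\sum_{l\in H\setminus\{h\}}c^v_{lh}\hat P_{vl}.$$
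The new estimates are
$$\hat P^+_{vh}=\frac{q_{vh}}{q_{vh}(1)},\qquad\hat\lambda_h^+=\frac{q_{1h}(1)}{(\hat P^+_{2h}\otimes\hat P^+_{3h})(g_{1h})}.$$
The functions $G_{vh}$ are updated by the corresponding linear combinations. Finally, set $\rho_n^+=\theta^{30}$ and
$$\rho_h^+=\min\{\rho_h,\ \rho_h/4+\theta^{98}\hat K_h+\epsilon_0\}\qquad(h\in H), \tag{7}$$
where $\hat K_h\in[K_h,K_h+\epsilon_0]$ is an upper estimate of $K_h$.

**Lemma 3 (Contraction).** A refinement step maps a valid state to a valid state. A plain step also satisfies
$$\sum_{h\in H}\rho_h^+\le\frac12\sum_{h\in H}\rho_h+\theta^{95}|U|+2k\epsilon_0,\qquad D_i^+\le\frac12D_i+2\theta^{97}\quad(i\in U). \tag{8}$$

*Proof.* Consider $v=1$; the other views are symmetric. Put $W_{jh}=P_{2j}(f_{2h})$ and $\Gamma_{mh}=\langle b_{3h},O_3^m\rangle$. Then
$$q_{1h}=\lambda_hW_{hh}\Gamma_{hh}P_{1h}+\sum_i\beta_{hi}P_{1i},\qquad\beta_{hi}=\sum_{l\ne h}\sum_{j,m}E_l(i,j,m)W_{jh}\Gamma_{mh}.$$
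Both $|W_{hh}|$ and $|\Gamma_{hh}|$ are at least $1/2$.

Let $A=I+\delta$. Put $\mu_h=\mu$ for $h\in H$ and $\mu_n=\eta$. Let $\bar\mu$ be $\mu$ in a plain step and $\eta$ in an inserting step. By incoherence, we can split $\Gamma=\Gamma^0+\Gamma^1$ with
$$|\Gamma^0_{mh}|\lesssim A_{hm},\qquad|\Gamma^1_{mh}|\lesssim\mu_h .$$
Indeed, take $\Gamma^0_{mh}=\alpha^3_{hm}\|O_3^m\|^2$ for $h\in H$, and $\Gamma^0_{mn}=\mathbb 1_{m=n}\Gamma_{nn}$. Split $\beta=\beta^0+\beta^1$ accordingly.

By (4) and (6),
$$\sum_i|\beta^1_{hi}|\lesssim\mu_h\kappa_h,\qquad\sum_h|\beta^1_{hi}|\lesssim\bar\mu\theta^{-2}\rho_i .$$

For $\beta^0$, use $|E_l(i,j,m)|\lesssim A_{li}A_{lj}A_{lm}$. When $l\ne h$, (4) gives $\sum_jA_{lj}|W_{jh}|\lesssim\theta+\delta_{lh}\lesssim\theta$. Thus
$$|\beta^0_{hi}|\lesssim\theta\sum_{l\ne h}(AA^T)_{hl}A_{li}.$$
Off the diagonal, $AA^T$ equals $\delta+\delta^T+\delta\delta^T$. Therefore
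$$\sum_{l\ne h}(AA^T)_{hl}\le D_h+\sum_m\delta_{hm}D_m\le2D_h .$$
Using this bound and the symmetry of $AA^T$,
$$\sum_i|\beta^0_{hi}|\lesssim\theta D_h,\qquad\sum_h|\beta^0_{hi}|\lesssim\theta\sum_lD_lA_{li}\lesssim\theta D_i .$$

By (5) and $\kappa_n\lesssim\theta^{-5}$, every row $\beta_h$ has $\ell_1$ norm $\lesssim\theta^{30}$. So $|q_{1h}(1)|\ge1/(8R)$, and normalization gives
$$|\alpha^{1+}_{hi}-\mathbb 1_{h=i}|\lesssim|\beta_{hi}|+\mathbb 1_{h=i}\|\beta_h\|_1 .$$
The numerator and denominator of $\hat\lambda_h^+$ are $\lambda_hW_{hh}\Gamma_{hh}$ and $W_{hh}\Gamma_{hh}$, each up to an error $\lesssim$ the sum of $\|\beta_h\|_1$ over the three views. The same bound therefore holds for $|\hat\lambda^+_h-\lambda_h|$.

All denominators are at least $1/(8R)$ in absolute value, so numerical errors add at most $\mathrm{poly}(k,R)\epsilon_1\le\epsilon_0$ to each $D_i^+$. Altogether,
$$D_i^+\le R^c\big(\theta D_i+\bar\mu\theta^{-2}\rho_i+\mathbb 1_{i\in H^+}\mu_i\kappa_i\big)+\epsilon_0. \tag{9}$$

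For $i\in U$, the bracket is $\lesssim\theta^{31}$, so $D_i^+\le\theta^{30}$. In a plain step, (9) also gives the second part of (8).

For $h\in H$, (9) gives
$$D_h^+\le\Phi_h:=\rho_h/4+\theta^{99}\kappa_h+\epsilon_0 .$$
By (5), (7) and Lemma 2, we have $\Phi_h\le\rho_h^+\le\rho_h$. No $\rho_i$ increases, so no $\kappa_h$ increases. Hence
$$\theta^{99}\kappa_h^++\epsilon_0\le\Phi_h-\rho_h/4\le\tfrac34\rho_h^+ .$$
For the new component, (5) follows from $\kappa_n\lesssim\theta^{-5}$. The new state is therefore valid.

Finally, (4) and Lemma 2 give $\sum_hK_h\lesssim\theta^{-2}(|U|+\sum_{h\in H}\rho_h/\zeta)$. Summing (7) proves the first part of (8). ∎

Call a valid state *settled* if $H=\emptyset$, or if it has just undergone $\lceil\log_2(1/\epsilon_0)\rceil$ plain steps. Iterating (8), a settled state satisfies
$$\sum_{h\in H}\rho_h\le2\theta^{95}|U|+5k\epsilon_0,\qquad D_i\le\zeta\quad(i\in U). \tag{10}$$
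Define the residual $\mathcal R$ and its error $\mathcal E$ by
$$\mathcal R=\mathcal D-\sum_{h\in H}\hat\lambda_h\bigotimes_v\hat P_{vh}=\sum_{i\in U}\lambda_i\bigotimes_vP_{vi}+\mathcal E .$$
Let $|\mathcal E|_v$ be the marginal in view $v$ of the total variation measure of $\mathcal E$. If the state is settled and $U\ne\emptyset$, then (6), (10) and Lemma 2 yield
$$\sum_{i\in U}\lambda_iP_{vi}\le2\nu_v,\qquad|\mathcal E|_v\lesssim\zeta\nu_v,\qquad\nu_v(1)\lesssim|U|. \tag{11}$$

## 4 Algorithms for the Residual Problem

Fix a settled state with $U\ne\emptyset$. We show how to find one more component, using only (11).

### 4.1 Cleaning an Anchor

By Lemma 1, each $x$ of norm at most $R$ has $|\langle o_v^i,x\rangle|>\theta^2$ for $\lesssim\theta^{-4}$ indices $i$. Averaging over $U$ and using (11), some $h\in U$ satisfies
$$\sum_v\nu_v\{x:|\langle o_v^h,x\rangle|>\theta^2\}\lesssim\theta^{-4}. \tag{12}$$
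Fix this $h$ for the analysis. The algorithm does not know it.

For $\|\xi\|\le R$, define the cleaned vector
$$u_v(\xi)=\arg\min_u\ \tfrac12\|u-\xi\|^2+J_v(u),\qquad J_v(u)=\theta^6\int(|\langle u,x\rangle|-\theta)_+\,d\nu_v .$$
This program is convex because $\nu_v\ge0$.

**Lemma 4 (Cleaning).** The vector $u=u_v(\xi)$ satisfies
$$\|u\|\le\|\xi\|,\qquad\nu_v(|\psi_\theta(\langle u,\cdot\rangle)|)\lesssim\theta^{-6},\qquad|\langle\xi-u,o_v^h\rangle|\lesssim\theta .$$
The map $u_v$ is 1-Lipschitz. If also $\|\xi+zo_v^h\|\le R$, then
$$\|u_v(\xi+zo_v^h)-u_v(\xi)-zo_v^h\|\lesssim\sqrt\theta .$$

*Proof.* Optimality gives $J_v(w)\ge J_v(u)+\langle\xi-u,w-u\rangle$ for all $w$. Taking $w=0$ gives
$$0\le J_v(u)\le\langle\xi-u,u\rangle\le R^2/4,$$
which proves the first two bounds. By (12), $J_v(\pm o_v^h/\theta)\le1$. These two choices of $w$ give $|\langle\xi-u,o_v^h\rangle|\le\theta(1+R^2/4)$.

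Adding the optimality conditions for two inputs shows that the differences satisfy $\|\Delta u\|^2\le\langle\Delta u,\Delta\xi\rangle$. This gives the Lipschitz property. For $\Delta\xi=zo_v^h$, it also gives
$$\|\Delta u-\Delta\xi\|^2\le z\langle\Delta\xi-\Delta u,o_v^h\rangle\lesssim\theta .\qquad∎$$

### 4.2 Sub-problems in Low Dimensions

Let $s<t$ be the views other than $v$. With $u=u_v(\xi)$, form the thresholded moment
$$M_v(\xi)=\int\psi_\theta(\langle u,x_v\rangle)\,x_sx_t^T\,d\mathcal R .$$
For $i\in U$, put
$$\omega_i=\lambda_i\|O_s^i\|\|O_t^i\|\,P_{vi}(\psi_\theta(\langle u,\cdot\rangle)),\qquad m_i=\lambda_i\|O_1^i\|\|O_2^i\|\|O_3^i\|\in[1/R,R^4].$$
The definition of $\psi$, Lemma 4 and (11) give
$$|\omega_i-m_i\langle u,o_v^i\rangle|\lesssim\theta,\qquad\|\omega\|_1\lesssim\theta^{-6}. \tag{13}$$

**Lemma 5 (Approximate SVD).** The computed matrix $M_v(\xi)$ is within $\lesssim\theta^{44}$ in operator norm of $\sum_{i\in S}\omega_i\tilde o_s^i(\tilde o_t^i)^T$, for some $S\subseteq U$. Both families $\tilde o$ are orthonormal, and each $\tilde o$ is within $\theta^{50}$ of the corresponding $o$. Outside $S$, $|\omega_i|\lesssim\theta^{44}$.

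*Proof.* By (11) and Lemma 4, $\mathcal E$ contributes $\lesssim\zeta\theta^{-6}=\theta^{44}$. Numerical errors are smaller. It remains to approximate $\sum_{i\in U}\omega_io_s^i(o_t^i)^T$.

Let $S=\{i:|\omega_i|>\sqrt\mu\|\omega\|_1\}$, so that $|S|\le\mu^{-1/2}$. In either view, the Gram matrix of the vectors $\sqrt{|\omega_i|}\,o^i$ with $i\notin S$ has norm at most $(\sqrt\mu+\mu)\|\omega\|_1$. This also bounds the norm of the sum over $i\notin S$.

On $S$, the Gram matrices of the $o^i$ are within $\mu|S|\le\sqrt\mu$ of the identity. Replacing the two matrices of directions by their polar factors moves each by at most $\sqrt\mu$ in operator norm. The total error is at most $5\sqrt\mu\|\omega\|_1\lesssim\theta^{44}$. ∎

We use two standard perturbation bounds, due to Weyl and to Davis and Kahan [16]. If symmetric matrices are at distance $e$, their ordered eigenvalues differ by at most $e$. Also, a unit eigenvector of one, with eigenvalue $\omega$, has projection at most $e/\Delta$ on the eigenvectors of the other whose eigenvalues are at least $\Delta$ from $\omega$. We apply these to singular vectors through the matrix $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$.

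Call a singular value *isolated* if it is simple and at distance at least $\theta$ from zero and from all the others. One **sub-problem** consists of the following steps.

1. Draw a fresh data point and set $\xi=x_1$. Let $V$ be the span of the left singular vectors of $M_1(\xi)$ with singular values at least $1/(6R)$. Stop if $V=\{0\}$.
2. Draw $\xi'$ uniformly from the unit ball of $V$.
3. For each isolated singular value of $M_2(\xi')$, let $d_1,d_3$ be its singular vectors. Let $d_2$ be the direction of
$$\int\psi_\theta(\langle d_1,x_1\rangle)\langle d_3,x_3\rangle\,x_2\,d\mathcal R. \tag{14}$$
4. Accept $(d_1,d_2,d_3)$ if (14) is nonzero and the upper estimate of $\sum_v\nu_v(|\psi_\theta(\langle d_v,\cdot\rangle)|)$ is at most $\theta^{-5}$.

**Proposition 1 (Success of a sub-problem).** Every accepted triple is a legal input to an inserting step. Some triple is accepted with probability at least $1/(12kR^2)$.

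*Proof. Accepted triples are correct.* By Lemma 5 and isolation, there is $n\in U$ such that $d_1$ and $d_3$ are within $\lesssim\theta^{43}$ of $\pm o_1^n$ and $\pm o_3^n$. Component $n$ contributes to (14) a multiple of $o_2^n$ of length at least $1/(4R)$.

Every other component has $|\langle d_3,O_3^i\rangle|\lesssim\theta^{43}$. Acceptance implies $\nu_1(|\psi_\theta(\langle d_1,\cdot\rangle)|)\le\theta^{-5}$. By (11), the other components and $\mathcal E$ then contribute $\lesssim\theta^{38}$ to (14). So all three directions are accurate to $\eta$, and the acceptance test ensures $K_n\le\theta^{-5}$.

*The subspace.* Let $h$ satisfy (12). Under $P_{1h}$, the variable $\langle x,o_1^h\rangle$ is at most $R$ and has mean at least one. It is therefore at least $1/2$ with probability at least $1/(2R)$. Since $\pi_h\ge1/(kR)$, step 1 has $\langle\xi,o_1^h\rangle\ge1/2$ with probability at least $1/(2kR^2)$. Assume this happens.

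Lemma 4 and (13) give $\omega_h\ge1/(3R)$. By Lemma 5, some unit vector $b\in V$ is within $\lesssim\theta^{44}$ of $o_2^h$.

Moreover, $\dim V$ is at most the number of $i$ with $|\omega_i|\ge1/(7R)$. By (13), each such $i$ has $|\langle u_1(\xi),o_1^i\rangle|>1/(8R^5)$. Lemma 1 then gives $\dim V\lesssim1$.

*Isolation.* Write $\xi'=\xi_\perp+zb$ with $\xi_\perp\perp b$. Given $\xi_\perp$, the scalar $z$ is uniform on $[-r,r]$, where $r^2=1-\|\xi_\perp\|^2$. With probability at least $1/2$, we have $\|\xi_\perp\|\le2^{-1/\dim V}$, and then $1/r\lesssim1$. Fix such a $\xi_\perp$.

Let $\omega_i$ now be the coefficients of $M_2(\xi')$, and put $a_i=m_i|\langle u_2(\xi_\perp),o_2^i\rangle|$. Lemma 4 and (13) give
$$|\omega_h-m_hz|\lesssim\theta,\qquad\big||\omega_i|-a_i\big|\lesssim\sqrt\theta\quad(i\ne h).$$
The numbers $a_i$ do not depend on $z$. By Lemma 1, only $\lesssim1$ of them exceed $r/(4R)$.

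With probability $1/2$, we have $|z|\ge r/2$, so that $m_h|z|\ge r/(2R)$. The probability that $m_h|z|$ lies within $\theta^{1/4}$ of one of the large $a_i$ is $\lesssim\theta^{1/4}$. So with probability at least $1/3$, the value $m_h|z|$ is at least $\theta^{1/4}$ from zero and from every $a_i$ with $i\neq h$. By Lemma 5, $M_2(\xi')$ then has an isolated singular value belonging to $h$.

*Acceptance.* If $d_v$ is within $\eta$ of $\pm o_v^h$, its test vanishes on all observations outside the set in (12). Its absolute value therefore has $\nu_v$-integral $\lesssim\theta^{-4}$. This applies first to $d_1$ and $d_3$. The estimate of (14) above then shows that it applies to $d_2$, so the triple is accepted. Multiplying the three probabilities gives the claim. ∎

### 4.3 Divide-and-Conquer Learning from Weak Anchors

> **Algorithm 1**
>
> **Input:** $k$, $R$, $\epsilon$, and samples from the mixture.
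>
> Start with $H=\emptyset$ and repeat $k$ times:
>
> - *Divide step (in parallel):* solve $O(kR^2\log2k)$ independent sub-problems.
> - *Conquer step:* insert one accepted triple, then perform $\lceil\log_2(1/\epsilon_0)\rceil$ plain steps.
>
> **Output:** $\hat\pi_h=\hat\lambda_h/k$ and $\hat O_v^h=\int x\,d\hat P_{vh}$.

**Theorem 3 (Polynomial-time learning).** There is an absolute constant $C$ with the following property. Let $R\ge2$, and let a three-view mixture satisfy (3) and have coherence at most $R^{-C}$. Given $k$, $R$ and $\epsilon\in(0,1]$, Algorithm 1 uses $\mathrm{poly}(k,p,R,1/\epsilon)$ samples and arithmetic operations. With probability at least $0.99$, after relabeling,
$$\|\hat O_v^h-O_v^h\|\le\epsilon\quad\text{and}\quad|\hat\pi_h-\pi_h|\le\epsilon/k\qquad\text{for all }v,h.$$
The degree of the polynomial is an absolute constant.

*Proof.* Take $C=100C_0$, and first assume that all computations have precision $\epsilon_1$. By Lemma 3, each round starts in a settled state. By Proposition 1, a round fails to find a new component with probability at most $1/(200k)$. After $k$ successful rounds, $U=\emptyset$, and (10) gives $D_h\le\rho_h\le5\epsilon\mu$. This proves the stated accuracy.

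It remains to achieve precision $\epsilon_1$. Each $G_{vh}$ has the form $\sum_lf_{sl}(x_s)\langle y_l,x_t\rangle$ for vectors $y_l$, so it is stored with $kp$ numbers. Its update is
$$G_{vh}^+=\Big(g_{vh}-\sum_{l\in H\setminus\{h\}}c^v_{lh}G_{vl}\Big)\Big/q_{vh}(1).$$
The splitting of $\Gamma$ in Lemma 3 gives
$$\sum_{h\ne l}|c^v_{lh}|\lesssim\theta D_l+\eta\theta^{-2}\lesssim\theta .$$
Thus $B=\sum_h\|G_{vh}\|_\infty$ satisfies $B^+\le R^ck+B/2$, where suprema are over observations of norm at most $R$. So $B\lesssim k$ throughout.

Every integral against $\hat P_{vh}$ or $\nu_v$ is therefore the expectation of a known, polynomially bounded function of one sample. Our integrands against $\mathcal R$ are products over the views, so these integrals are sums of products of such expectations. Hoeffding's inequality on fresh samples gives the required precision at polynomial cost.

For the cleaning program, write $\nu_v=\mathcal D[G]$. One sample gives the unbiased, polynomially bounded subgradient estimate
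$$u-\xi+\theta^6k\,G\operatorname{sign}(\langle u,x_v\rangle)\mathbb 1_{|\langle u,x_v\rangle|>\theta}\,x_v .$$
Although $G$ takes both signs, the objective is 1-strongly convex by Lemma 2. Its minimizer lies in the ball of radius $R$. With subgradient estimates of norm at most $L$, projected stochastic gradient descent on this ball has mean squared error $O(L^2/T)$ after $T$ steps [17]. Markov's inequality gives precision $\epsilon_1$ with inverse-polynomial failure probability.

There are polynomially many computations, so their total failure probability can be made at most $1/200$. ∎

**Remarks.** For fixed $R$, Theorem 3 allows $k=e^{\Omega(p)}$. When $k>(p+1)^3$, the tensors $\bigotimes_v(1,O_v^h)$ are linearly dependent. The weights can then be changed without changing any multilinear moment of the views. In this range, no method based only on those moments can give the guarantee of Theorem 3.

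## 5 Conclusion

Weakly correlated data points can replace rank conditions in three-view mixtures with incoherent means. Identifiability within this class holds up to the threshold $\mu R^2=\Theta(1)$. Under (3) and $\mu\le R^{-C}$, every mean and weight can also be learned in polynomial time.

### 5.1 Future Work and Discussion

- The exponent $C$ is large and has not been optimized, and we make no claim of practical efficiency. We do not know whether polynomial time is possible up to the identifiability threshold.
- Theorem 1 allows arbitrary weights and needs only first moments. Extending Theorem 3 to arbitrary weights and heavy tails remains open.
- It would be interesting to replace incoherence by the assumption that every set of $R^{O(1)}$ means is well conditioned.
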